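# Sifting Dense Blocks: Near-Optimal Fraud Detection from an Optimal Number of Edge Samples

Claude

*Autonomous unpublished manuscript*

Given a graph with $n$ nodes, how much of it must we read to find its most suspicious block? FRAUDAR (Hooi et al. 2017) takes $O(|\mathcal E|\log n)$ time and guarantees half of the optimal density. Known $(1-\varepsilon)$-approximations for general graphs either read every edge or sample on the order of $\varepsilon^{-2}n\log n$ edges.

We propose SIFTER, a randomized algorithm for the full FRAUDAR family of node- and edge-weighted metrics. With probability $1-\delta$ it (a) finds a $(1-\varepsilon)$-approximate block and (b) replaces the factor 2 in FRAUDAR's bound on fraud by $1/(1-\varepsilon)$. Its expected time is $O(n\varepsilon^{-2}\log(1/\delta))$, given constant-time access to weighted degrees and weighted random neighbors. Adjacency arrays provide this access for unweighted graphs, and linear-time preprocessing provides it for arbitrary weights. For small $\varepsilon$ and large $n$, we also prove that success probability $2/3$ requires $\Omega(\min\{n/\varepsilon^2,n^2\})$ adjacency queries, even on unweighted bipartite graphs. This determines the query complexity of the unweighted problem up to a constant factor.

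Additional Key Words and Phrases: Fraud detection, densest subgraph, sublinear-time algorithms

## 1. INTRODUCTION

Must a fraud detector look at every review or follow? If it looks at only a few per account, can it still *provably* find a block that is almost as suspicious as the worst one?

Purchased reviews and followers form dense blocks. Hooi et al. [2017] score a block by a weighted density $g$, and they show how to choose the weights so that *camouflage* (edges from fraudsters to honest targets) cannot lower the score. Their main theorem, Theorem 4.3, states that greedy peeling finds a set $S$ with $g(S)\ge\frac12 g_{OPT}$. Peeling takes $O(|\mathcal E|\log n)$ time.

Two lines of work reach ratio $1-\varepsilon$ quickly on unweighted graphs. Grigorescu and Taziki [2026] take $O((n+|\mathcal E|)\varepsilon^{-3}\log(1/\varepsilon))$ time. Uniform sampling reduces the graph to $O(\varepsilon^{-2}n\log n)$ edges, on which a solver must then be run [McGregor et al. 2015; Esfandiari et al. 2016]. For fixed $\varepsilon$, the two together give time $O(\min\{n+|\mathcal E|,\ n\log n\})$.

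We show that $O(1/\varepsilon^2)$ adaptive samples per node suffice on average, with constant work per sample. The contributions are the following.

—*Approximation*: SIFTER attains ratio $1-\varepsilon$ with probability $1-\delta$ for every metric in the FRAUDAR family (Theorem 4.6).

—*Scalability*: its expected time is $O(n\varepsilon^{-2}\log(1/\delta))$ with degree and sampling access, and $O(|\mathcal E|+n\varepsilon^{-2}\log(1/\delta))$ from a weighted edge list.

—*Bounds on Fraud*: with the same probability, the factor 2 in the fraud bound of Hooi et al. becomes $1/(1-\varepsilon)$ (Theorem 4.7).

—*Optimality*: for small $\varepsilon$, large $n$, and success probability $2/3$, the query complexity on unweighted graphs is $\Theta(\min\{n/\varepsilon^2,n^2\})$ (Theorem 5.1).

## 2. BACKGROUND AND RELATED WORK

*Peeling and Flows:* Charikar [2000] proved the ratio $1/2$ for peeling, and Hooi et al. [2017] extended it to their metrics. Maximum flow solves the problem exactly [Goldberg 1984], in almost-linear time for polynomially bounded integer weights [Chen et al. 2022]. Near-linear approximation schemes include those of Bahmani et al. [2014], Chekuri et al. [2022], and Nguyen and Ene [2024]. These methods read the whole graph, and for very small $\varepsilon$ some are faster than ours.

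*Linear-Time Approximation:* The closest work is that of Grigorescu and Taziki [2026]. They use blocking flows to carve away sparse parts of the graph, raising the accuracy as the graph shrinks. Our elimination loop follows this plan, which also underlies median elimination for bandits [Even-Dar et al. 2006]. Sampling creates a further obstacle. A small set of surviving nodes may have most of its edges leading elsewhere, so sampling inside it need not get cheaper as it shrinks.

*Sampling:* Bhattacharya et al. [2015] gave a $(1/2-\varepsilon)$-approximation with $\tilde O(n)$ queries and an $\tilde\Omega(n)$ lower bound for constant ratios. The uniform sampling results above raise the ratio to $1-\varepsilon$, and Mitrović and Pan [2026] obtain $\tilde O(n)$ time for directed density. Liu et al. [2026] avoid the logarithm in a streaming space bound for graphs with $\Omega(n^2)$ edges. Dai et al. [2025] estimate the optimal value within a constant factor using $\tilde O(n/g_{OPT})$ queries. Our task is to output a block.

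*Load Balancing and Online Learning:* Charging an edge to its less loaded endpoint is a known device [Kenthapadi and Panigrahy 2006; Danisch et al. 2017]. So is following stochastic subgradient steps by random threshold rounding [Hazan and Kale 2012; Chakrabarty et al. 2017]. Our initial counter values use the idea that a biased prior makes regret against one chosen expert very small [Even-Dar et al. 2008].

Table I compares the guarantees. At failure probability $1/\mathrm{poly}(n)$, our worst-case sample count matches that of uniform sampling, and the gain is then in running time.

**Table I. Guarantees at Constant Success Probability** (middle four rows: unweighted graphs)

| Method | Ratio | Time |
|---|---|---|
| FRAUDAR | $1/2$ | $O(\lvert\mathcal E\rvert\log n)$ |
| Chekuri et al. | $1-\varepsilon$ | $O((n+\lvert\mathcal E\rvert)\varepsilon^{-1}\log^2 n)$ |
| Grigorescu and Taziki | $1-\varepsilon$ | $O((n+\lvert\mathcal E\rvert)\varepsilon^{-3}\log(1/\varepsilon))$ |
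| Sampling, then Chekuri et al. | $1-\varepsilon$ | $O(n\varepsilon^{-3}\log^3 n)$ |
| Sampling, then Grigorescu and Taziki | $1-\varepsilon$ | $O(n\varepsilon^{-5}\log n\log(1/\varepsilon))$ |
| SIFTER, with sampling access | $1-\varepsilon$ | $O(n\varepsilon^{-2})$ expected |

## 3. PROBLEM DEFINITION

Let $G=(\mathcal V,\mathcal E)$ have $n$ nodes, node weights $a_v\ge0$, and edge weights $c_e>0$. In applications $G$ is a bipartite graph of users and objects, but the algorithm does not need this.

An *item* is either an edge or a singleton $e=\{v\}$ of weight $c_e=a_v$. The FRAUDAR metrics are

$$f(S)=\sum_{\text{items } e\subseteq S}c_e,\qquad g(S)=\frac{f(S)}{|S|}.$$

Table II lists our notation. We assume $D>0$, since otherwise every nonempty set is optimal. Because $\rho\le f(\mathcal V)\le D\le 2f(\mathcal V)\le 2n\rho$, we have $1\le\kappa\le2n$.

**Table II. Symbols and Definitions**

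| Symbol | Meaning |
|---|---|
| $\rho$ | $g_{OPT}$, the maximum of $g$ over nonempty sets |
| $D_v$ | Weighted degree $\sum_{e\ni v}c_e$, summed over items |
| $D(S)$, $D$ | $\sum_{v\in S}D_v$ and $D(\mathcal V)$ |
| $\kappa$ | $D/\rho$ |
| $\tau$ | A positive guess for $\rho$ |
| $F(S)$ | Surplus $f(S)-\tau\lvert S\rvert$ |
| $x^+$ | $\max\{x,0\}$ |

*Attack Model.* The adversary knows the algorithm and may choose the entire graph, including any amount of camouflage. The graph is fixed before the algorithm draws its random numbers.

*Access Model.* A *degree query* returns $D_v$. The query SAMPLE$(v)$ returns an independent item $e\ni v$, chosen with probability $c_e/D_v$. Queries, real arithmetic (including roots, logarithms, and rounding), and uniform random draws take unit time.

For an unweighted graph ($a_v=0$, $c_e=1$), SAMPLE reads a random entry of an adjacency array. In general, an alias table for a distribution on $k$ points takes $O(k)$ time to build and $O(1)$ time to sample [Vose 1991]. Thus $O(n+|\mathcal E|)$ preprocessing supports both queries for arbitrary weights. We also use alias tables whenever we draw nodes.

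PROBLEM DEFINITION 1 (BLOCK AND BOUND). *Given $\varepsilon,\delta\in(0,1/2)$, output a nonempty set $\hat S$ and a number $U$ such that, with probability at least $1-\delta$,*

$$(1-\varepsilon)U\le g(\hat S)\le\rho\le U.\tag{1}$$

## 4. PROPOSED METHOD

### 4.1. Degree Tiers

Rank the nodes $1,\dots,n$ by nonincreasing $D_v$, breaking ties by index. *Tier* $k\ge0$ consists of the nodes with rank in $[2^k,2^{k+1})$. Let $k(v)$ be the tier of $v$, and let $\Delta_k$ be the largest degree in a nonempty tier $k$. Linear-time selection on geometrically shrinking sets finds all tiers in $O(n)$ time.

LEMMA 4.1. $\sum_k2^k\Delta_k\le2D$.

PROOF. At least $2^{k-1}$ nodes have rank in $(2^{k-1},2^k]$, and each has degree at least $\Delta_k$. These rank intervals are disjoint. □

We will also use

$$\sum_{j\in\mathbb Z}2^{-|j|/2}<6,\qquad\sum_{j\ge1}j\,2^{-j/2}<9.\tag{2}$$

### 4.2. Algorithm

*Sifting.* We maintain a set $X$ of suspects, whose *scale* is $s=\lceil\log_2|X|\rceil$. Each suspect has an integer counter $\ell_v$. The *lowest* member of an item $e\subseteq X$ is the one with the smallest counter, with ties broken by index. Items raise the counter of their lowest member, and counters drain at a rate just below $\tau$. Nodes whose counters end up low are discarded.

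**ALGORITHM 1:** SIFT$(X,\tau,\eta)$

Require: $X\neq\emptyset$; $D_v\ge\tau$ for all $v\in X$; $1/\eta\ge2$ is an integer.

1. Set $q=1-\eta$. For each $v\in X$, set
$$j_v=s-k(v),\qquad T_v=2^{-j_v/2}/\eta^2,\qquad \ell_v=j_v^+/\eta .$$
2. Set $\Lambda=\frac2\tau\sum_{v\in X}T_vD_v$ and $M=\lceil\Lambda\rceil$. Draw $t$ uniformly from $\{0,\dots,M-1\}$.
3. Repeat $t$ times: draw $v\in X$ with probability proportional to $T_vD_v$, and flip a fair coin.
   - Heads: let $e=$ SAMPLE$(v)$. If $e\subseteq X$ and $v$ is its lowest member, increase $\ell_v$ by 1.
   - Tails: with probability $q\tau/D_v$, replace $\ell_v$ by $(\ell_v-1)^+$.
4. Draw an independent integer $\theta\ge0$ with $\Pr[\theta\ge i]=q^i$. Return $Y=\{v\in X:\ell_v>\theta\}$.

Line 1 is what handles camouflage. A node of very high degree is expensive to examine, so while $X$ is large it gets a low rate $T_v$ and a protective head start. A node of low degree is examined more intensively as $X$ shrinks. As a result, both the cost of tier $k$ and the damage done to it will decay like $2^{-|s-k|/2}$.

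*Checking.* CHECK$(Y,\alpha,\gamma,\beta)$ tests whether $g(Y)$ reaches $\alpha$. It makes

$$K=\left\lceil\frac{8\ln(1/\beta)\,D(Y)}{\gamma^2\alpha|Y|}\right\rceil$$

independent trials. A trial draws $v\in Y$ with probability $D_v/D(Y)$ and then $e=$ SAMPLE$(v)$. It succeeds if $e\subseteq Y$ and $v$ has the smallest index in $e$. CHECK accepts if at least $(1-\gamma)K\alpha|Y|/D(Y)$ trials succeed.

*Probing One Guess.* PROBE sifts until the suspects either vanish or pass a check.

**ALGORITHM 2:** PROBE$(\tau,\gamma,\xi)$

Require: $0<\gamma\le1/8$ and $0<\xi\le1/10$.

1. Set $\eta=1/\lceil120/\gamma\rceil$ and $X=\{v:D_v\ge\tau\}$.
2. While $X\ne\emptyset$, perform the following *round*.
   - Let $s$ be the scale of $X$, and let $Y=$ SIFT$(X,\tau,\eta)$.
   - If $|Y|>2^{s-1}$, run CHECK$(Y,(1-\gamma)\tau,\gamma,\beta_s)$ with $\beta_s=\xi2^{-s}/4$, and return $Y$ if it accepts.
   - Set $X=Y$.
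3. Return "none."

*Searching for the Density.* VOTE$(\tau,\gamma,L)$ makes $2L$ independent calls to PROBE$(\tau,\gamma,1/10)$. It says "yes" if at least $L$ of them return a set.

**ALGORITHM 3:** SIFTER$(\varepsilon,\delta)$

1. Query all degrees, compute the tiers, and set $L=\lceil\log_2(8/\delta)\rceil$.
2. For $j=0,1,\dots$, run VOTE$(D/2^j,1/8,L)$. Stop at the first "yes," and set $z=D/2^j$.
3. Set $[B,U]=[z/2,5z/2]$ and $w_i=2z(3/4)^i$. Let $J$ be least with $w_J\le\varepsilon z/20$. For $i=0,\dots,J-1$:
   - Set $\tau=(B+U)/2$ and run VOTE$(\tau,\,w_i/(30z),\,L+J-i)$.
   - On "yes," set $B=\tau-w_i/4$. On "no," set $U=\tau+w_i/4$.
4. Set $\gamma=\varepsilon/10$. Run PROBE$(B/(1+\gamma),\gamma,\delta/(5L))$ until it returns a set $\hat S$, at most $L$ times. If it never does, let $\hat S$ be any single node. Output $(\hat S,U)$.

### 4.3. Theoretical Bounds

We begin with a single counter in SIFT. Let $b_v$ be the total weight of the items inside $X$ whose lowest member is $v$, and let $y_v=q^{\ell_v}$. Both are functions of the counters. Given the counters in Line 4, $y_v$ is the probability that $v$ is discarded.

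LEMMA 4.2. *For every $v\in X$, the counters in Line 4 of Algorithm 1 satisfy*

$$\mathbb E[y_v(b_v-\tau)]\le\tau\eta\,2^{-|j_v|/2},\tag{3}$$

$$\mathbb E[(1-y_v)(\tau-b_v)]\le\tau\eta\,\bigl(1+j_v^+2^{j_v/2}\bigr).\tag{4}$$

PROOF. We drop the subscript $v$. Imagine running Line 3 for $M$ steps. An expectation in Line 4 is then the average of the expectations at times $0,\dots,M-1$.

Put $p=T/(\tau\Lambda)$, so that $pM\ge T/\tau$. Given the current counters, one step increments $\ell$ with probability $pb$ and attempts a decrement with probability $pq\tau$.

An increment changes $y$ by $-\eta y$. An attempted decrement changes it by at most $\eta y/q$. Hence the conditional expected change in $y$ is at most $-p\eta\,y(b-\tau)$. Initially $y=q^{j^+/\eta}\le2^{-j^+}$, and $y$ stays positive. Summing over the $M$ steps gives

$$\mathbb E[y(b-\tau)]\le\frac{2^{-j^+}}{\eta pM}\le\frac{\tau2^{-j^+}}{\eta T}=\tau\eta\,2^{-|j|/2}.$$

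For (4), let $\psi(\ell)=\sum_{i=0}^{\ell-1}(1-q^i)$, so that $0\le\psi(\ell)\le\ell$. An increment changes $\psi$ by $1-y$. An attempted decrement changes it by at most $y/q-1$: this is exact when $\ell>0$, and when $\ell=0$ the change is zero while the bound is positive. The conditional expected change in $\psi$ is therefore at most

$$p\,[\,b(1-y)+\tau(y-q)\,]=p\,[\,\tau\eta-(1-y)(\tau-b)\,].$$

Initially $\psi\le j^+/\eta$. Summing again gives

$$\mathbb E[(1-y)(\tau-b)]\le\tau\eta+\frac{j^+}{\eta pM}\le\tau\eta+\tau\eta\,j^+2^{j/2}.\quad\square$$

The next lemma passes from nodes to sets. The error in part (a) involves only the nodes of $S$, which lets a tiny block survive inside a huge graph without a union bound over nodes.

LEMMA 4.3. *Let $Y=$ SIFT$(X,\tau,\eta)$, where $X$ has scale $s$.*

*(a) For every fixed $S\subseteq X$,*
$$\mathbb E[F(S)-F(S\cap Y)]\le\tau\eta\sum_{v\in S}2^{-|s-k(v)|/2}.$$

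*(b) For every $\gamma>0$,*
$$\Pr\bigl[\,|Y|>2^{s-1}\text{ and }g(Y)<(1-\gamma)\tau\,\bigr]\le20\eta/\gamma.$$

PROOF. An item inside $X$ lies inside $Y$ exactly when its lowest member is in $Y$. So an item inside $S$ but not inside $Y$ has its lowest member in $S\setminus Y$, and

$$F(S)-F(S\cap Y)\le\sum_{v\in S\setminus Y}(b_v-\tau).$$

Averaging over $\theta$ turns the right side into $\sum_{v\in S}y_v(b_v-\tau)$. Now (3) gives (a).

For (b), let $S$ maximize $F$ over all subsets of $X$, including the empty set. We have $F(S)\le\sum_{v\in S}(b_v-\tau)$ and $F(Y)=\sum_{v\in Y}(b_v-\tau)$. Therefore

$$\mathbb E[F(S)-F(Y)]\le\sum_{v\in S}\mathbb E[y_v(b_v-\tau)]+\sum_{v\in X\setminus S}\mathbb E[(1-y_v)(\tau-b_v)].$$

Each term is at most the right side of (4). There are at most $2^s$ nodes in $X$, and at most $2^{s-j}$ of them have $j_v=j$. By (2),

$$\mathbb E[F(S)-F(Y)]\le\tau\eta\Bigl(2^s+\sum_{j\ge1}2^{s-j}j2^{j/2}\Bigr)\le10\tau\eta2^s.$$

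The difference $F(S)-F(Y)$ is nonnegative. Since $F(S)\ge0$, it exceeds $\gamma\tau2^{s-1}$ on the event in (b). Markov's inequality finishes the proof. □

The guarantee for CHECK is a binomial tail estimate, proved in Appendix A.

LEMMA 4.4. *Let $\gamma\le1/8$ and $\beta\le1/4$. If $g(Y)\ge\alpha$, CHECK rejects with probability at most $\beta$. If $g(Y)\le(1-2\gamma)\alpha$, it accepts with probability at most $\beta\,g(Y)/((1-\gamma)\alpha)$.*

LEMMA 4.5. *Given the tiers, PROBE$(\tau,\gamma,\xi)$ has the following properties.*

*(a) It returns a set of density below $(1-3\gamma)\tau$ with probability at most $\xi\min\{1,2\rho/\tau\}$.*

*(b) If $\rho\ge(1+\gamma)\tau$, it returns "none" with probability at most $1/10$.*

*(c) Its expected time is $O\bigl(1+\frac{D}{\tau\gamma^2}\log\frac1\xi\bigr)$.*

PROOF. The scale never increases. A round is followed by another at the same scale $s$ only if $|Y|>2^{s-1}$ and CHECK rejects. By Lemmas 4.3(b) and 4.4, this has conditional probability at most $20\eta/\gamma+\beta_s<1/2$. Hence the number $R_s$ of rounds at scale $s$ satisfies

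$$\mathbb E[R_s]\le2.\tag{5}$$

*Part (a).* With $\alpha=(1-\gamma)\tau$, we have $(1-3\gamma)\tau\le(1-2\gamma)\alpha$ and $(1-\gamma)\alpha\ge\tau/2$. By Lemma 4.4, a set of density below $(1-3\gamma)\tau$ is accepted at scale $s$ with probability at most $\beta_s\min\{1,2\rho/\tau\}$. Sum over the rounds using (5) and $\sum_{s\ge0}2\beta_s=\xi$.

*Part (b).* Fix an optimal set $S^*$. For $v\in S^*$,

$$\rho|S^*|-D_v\le f(S^*\setminus\{v\})\le\rho(|S^*|-1),$$

so $D_v\ge\rho$, as in the analysis of peeling. Thus $S^*$ lies inside the initial set $X$.

Let $Y_{\rm end}$ be the output of the last call to SIFT, and let $\Gamma=F(S^*)-F(S^*\cap Y_{\rm end})$. In each round, condition on the past and apply Lemma 4.3(a) to $S=S^*\cap X$. These losses telescope to $\Gamma$. They are bounded, and the expected number of rounds is finite, so we may sum their expectations. By (5) and (2),

$$\mathbb E[\Gamma]\le\tau\eta\sum_{v\in S^*}\sum_s\mathbb E[R_s]\,2^{-|s-k(v)|/2}\le12\tau\eta|S^*|.$$

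Every $S\subseteq S^*$ has $F(S)\le(\rho-\tau)|S|\le F(S^*)$, so $\Gamma\ge0$. If PROBE returns "none," then $\Gamma=F(S^*)\ge\gamma\tau|S^*|$. By Markov's inequality, this has probability at most $12\eta/\gamma\le1/10$.

*Part (c).* The initial set $X_0$ has at most $D/\tau$ nodes. We list it by scanning tiers until $\Delta_k<\tau$. This takes $O(1+|X_0|)$ time, because $\Delta_k\ge\tau$ implies $|X_0|\ge2^k$.

At scale $s$, SIFT takes $O(2^s+\Lambda)$ time. The set $X$ contains at most $\min\{2^k,2^s\}$ nodes of tier $k$, so

$$\Lambda\le\frac2{\tau\eta^2}\sum_k\min\{2^k,2^s\}\,2^{(k-s)/2}\Delta_k=\frac2{\tau\eta^2}\sum_k2^k\Delta_k\,2^{-|s-k|/2}.$$

By (2) and Lemma 4.1, these bounds sum over all $s$ to at most $24D/(\tau\eta^2)$. A call to CHECK at scale $s$ has $|Y|>2^{s-1}$, so it takes time

$$O\Bigl(2^s+\frac{D}{\tau\gamma^2}\cdot\frac{s+\log(1/\xi)}{2^s}\Bigr).$$

The terms $2^s$ sum to $O(|X_0|)$ over the possible scales, and the last fraction sums to $O(\log(1/\xi))$. Applying (5) gives (c). □

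THEOREM 4.6 (MAIN THEOREM). *For all weights $a_v\ge0$, $c_e>0$ and all $\varepsilon,\delta\in(0,1/2)$, the output of SIFTER satisfies (1), and hence*

$$g(\hat S)\ge(1-\varepsilon)\,g_{OPT},$$

*with probability at least $1-\delta$. In the access model of Section 3, it uses $O(n)$ working space and expected time*

$$O\bigl(n+\kappa\,\varepsilon^{-2}\log(1/\delta)\bigr)\subseteq O\bigl(n\,\varepsilon^{-2}\log(1/\delta)\bigr).$$

*Starting from a weighted edge list adds $O(|\mathcal E|)$ time and space.*

PROOF. Call a vote *wrong* if it says "yes" although $\rho<(1-3\gamma)\tau$, or "no" although $\rho\ge(1+\gamma)\tau$. If each of $2L'$ independent trials errs with probability at most $p$, then at least $L'$ of them err with probability at most $(4p)^{L'}$. By Lemma 4.5, VOTE$(\tau,\gamma,L')$ is therefore wrong with probability at most $0.4^{L'}$. A wrong "yes" also has probability at most $0.4^{L'}\cdot2\rho/\tau$.

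*Line 2.* A wrong "yes" requires $\tau>8\rho/5$. Summing a geometric series, the probability of any wrong "yes" is at most $2.5\cdot0.4^L$.

Let $j^*$ be the first index with $D/2^{j^*}\le8\rho/9$. Since $D\ge\rho$, we have $2^{j^*}<9\kappa/4$. Any wrong "no" requires a "no" at $j^*$, which has probability at most $0.4^L$. If no vote is wrong, then $5z/8\le\rho\le9z/4$. The upper bound comes from the preceding "no," or from $\rho\le D$ when $z=D$. Thus $\rho\in[z/2,5z/2]$.

Index $j^*+i$ is reached with probability at most $0.4^i$, and the vote at index $j$ has expected cost $O(L2^j)$. So Line 2 takes expected time $O(L\kappa)$, and

$$\mathbb E[D/z]=O(\kappa).\tag{6}$$

*Line 3.* Before step $i$, the interval $[B,U]$ has length $w_i$ and lies inside $[z/2,5z/2]$. The accuracy $\gamma_i=w_i/(30z)$ is at most $1/15$ and satisfies $3\gamma_i\tau\le w_i/4$. Hence a vote that is not wrong keeps $\rho$ in the interval. Some vote is wrong with probability at most $\sum_{i\ge1}0.4^{L+i}<0.4^L$. At the end,

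$$U\le B+\varepsilon z/20\le(1+\varepsilon/10)B.$$

By the minimality of $J$, we have $\gamma_i^{-2}=O(\varepsilon^{-2}(9/16)^{J-i})$. Given $z$, the expected cost is therefore

$$O\Bigl(\frac{D}{z\varepsilon^2}\sum_{i\ge1}(L+i)(9/16)^i\Bigr)=O\Bigl(\frac{LD}{z\varepsilon^2}\Bigr).$$

By (6), this is $O(L\kappa/\varepsilon^2)$ in expectation.

*Line 4.* Suppose $\rho\in[B,U]$. By Lemma 4.5(b), all $L$ runs return "none" with probability at most $0.1^L$. By Lemma 4.5(a), except with probability $\delta/5$, any returned set has

$$g(\hat S)\ge\frac{(1-3\gamma)B}{1+\gamma}\ge\frac{1-3\gamma}{(1+\gamma)^2}\,U\ge(1-\varepsilon)U.$$

The total failure probability over all lines is at most $6\cdot0.4^L+\delta/5\le\delta$.

Each run in Line 4 has expected cost $O(LD/(B\varepsilon^2))$. If $B\le\rho$, the expected number of runs is at most $10/9$. Since $B\ge z/2$, this case contributes $O(L\kappa/\varepsilon^2)$ by (6). If $B>\rho$, the runs have total expected cost $O(L^2\kappa/\varepsilon^2)$. That case needs an earlier wrong vote, so it has probability $O(0.4^L)$ and contributes $O(\kappa/\varepsilon^2)$.

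Finally, Line 1 takes $O(n)$ time, and each subroutine stores $O(1)$ numbers per node. □

For example, when $|\mathcal E|>4n$ and $\delta$ is constant, expected time $O(|\mathcal E|)$ from a weighted edge list gives ratio $1-\sqrt{n/|\mathcal E|}$.

### 4.4. Implications: Bounding Fraud

Hooi et al. recommend the metric $g_{\log}$, in which an edge into an object of degree $d$ has weight $1/\log(d+c)$ for a constant $c>0$. They prove that it is camouflage resistant. This is a property of the metric, so it holds for SIFTER as well. Inserting Theorem 4.6 into the argument for their Theorem 4.5 gives the following.

THEOREM 4.7. *Run SIFTER on $g_{\log}$. With probability at least $1-\delta$, the following holds for all $\lambda\in(0,1]$ and all blocks simultaneously. If a block has $m_0$ users and $n_0$ customers, and each customer receives at least a $\lambda$ fraction of its edges from those users, then the number of edges in the block is at most*

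$$(m_0+n_0)\,U\log(m_0/\lambda+c)\ \le\ \frac{m_0+n_0}{1-\varepsilon}\,g_{\log}(\hat S)\log(m_0/\lambda+c).$$

PROOF. Each customer has degree at most $m_0/\lambda$, so each edge of the block weighs at least $1/\log(m_0/\lambda+c)$. When (1) holds, the block weighs at most $(m_0+n_0)U$ in total, and $U\le g_{\log}(\hat S)/(1-\varepsilon)$. □

In place of $U$, the original bound uses twice the density found by peeling, which can be as large as $2\rho$. Here $U\le\rho/(1-\varepsilon)$.

## 5. OPTIMALITY

Could fewer samples suffice? We allow an algorithm to ask for the degree of a node, for its $i$th neighbor, and whether two given nodes are adjacent. On unweighted graphs, these queries simulate SAMPLE.

THEOREM 5.1. *There are constants $\varepsilon_0,c_0>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_0$ and all $n$ larger than an absolute constant. Suppose an algorithm, on every simple unweighted bipartite graph with $n$ nodes, outputs a set $S$ with $g(S)\ge(1-\varepsilon)\rho$ with probability at least $2/3$. Then on some such graph it makes at least $c_0\min\{n/\varepsilon^2,n^2\}$ queries in expectation.*

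PROOF. Let $d$ be the largest even integer at most $\min\{(24\varepsilon)^{-2},n/6\}$. Choose the constants so that $d\ge144^2$. Let $h$ be the largest number of the form $d2^i$, $i\ge0$, that is at most $n/6$. Then $h>n/12$.

Marcus et al. [2015] proved that, for $d\ge3$, every $d$-regular bipartite Ramanujan graph has a Ramanujan 2-lift. Starting from $K_{d,d}$, we obtain a simple $d$-regular bipartite graph $H$ with sides $I,I'$ of size $h$, whose biadjacency matrix has second singular value at most $2\sqrt{d-1}$. By the expander mixing lemma, the number of edges between $A\subseteq I$ and $A'\subseteq I'$ satisfies

$$e_H(A,A')\le\frac{d|A||A'|}h+2\sqrt{d|A||A'|}.\tag{7}$$

*The random graph.* For each $i\in I$, create a core user $p_i$ and two test users $u_i^+,u_i^-$. For each $j\in I'$, create a core object $o_j$ and two decoy objects. Assign half of the edges of $H$ at $j$ to each decoy.

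For each edge $e=ij$ of $H$, draw an independent uniform sign $\sigma_e$ and add three edges:

- $p_i$ to $o_j$;
- $u_i^{\sigma_e}$ to $o_j$;
- $u_i^{-\sigma_e}$ to the decoy of $e$.

Pad with isolated nodes to reach $n$ nodes.

Whatever the signs, the core and test users have degree $d$, the core objects $2d$, and the decoys $d/2$. Order each adjacency array by the underlying edges of $H$, with a core user before the corresponding test user. Then each query depends on at most one sign, and we may reveal that sign to the algorithm.

Let $Z_i=\sum_{e\ni i}\sigma_e$. The user $u_i^\pm$ has $(d\pm Z_i)/2$ core objects as neighbors.

*The optimum is large.* Take all core nodes and the better test user of each pair. This set has $3h$ nodes and density $d/2+\sum_i|Z_i|/(6h)$.

Since $\mathbb E Z_i^2=d$ and $\mathbb EZ_i^4\le3d^2$, Hölder's inequality gives $\mathbb E|Z_i|\ge\sqrt{d/3}>(1/2+1/13)\sqrt d$. The $Z_i$ are independent, so by Chebyshev's inequality $\sum_i|Z_i|\ge h\sqrt d/2$ except with probability $169/h\le1/6$. In that case $\rho\ge d/2+\sqrt d/12$. As $\varepsilon d\le\sqrt d/24$, with probability at least $1/2$ the output satisfies

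$$g(S)\ge d/2+\sqrt d/24.\tag{8}$$

*A good output is large.* Let $A\subseteq I$ and $A'\subseteq I'$ be the indices of the non-isolated nodes of $S$, so that $|A|+|A'|\le|S|$. By (7),

$$f(S)\le3e_H(A,A')\le\frac{3d|S|^2}{4h}+3\sqrt d\,|S|.$$

Since $3\sqrt d\le d/4$, inequality (8) forces $|S|\ge h/3$.

*A good output predicts the signs.* Let $\chi_i=\mathbf 1[u_i^+\in S]-\mathbf 1[u_i^-\in S]$ and $\Phi=\sum_i\chi_iZ_i$. We count the edges inside $S$ by type:

- Edges between core nodes number at most $d/2$ per core node of $S$, because the core is $d$-regular.
- Edges at decoys number at most $d/2$ per decoy of $S$.
- The remaining edges number at most $(d\pm Z_i)/2$ per test user $u_i^\pm\in S$.

Hence $f(S)\le d|S|/2+\Phi/2$. So (8) implies $\Phi\ge|S|\sqrt d/12\ge h\sqrt d/36$, and

$$\mathbb E|\Phi|\ge h\sqrt d/72.\tag{9}$$

*Prediction needs queries.* Let $Q$ be the expected number of queries on the random graph, which we may assume is finite. Let $N_i$ be the number of signs revealed at $i$, and let $Z_i'$ be their sum. Each newly revealed sign is uniform given the past, so $\mathbb E[(Z_i')^2]=\mathbb E[N_i]$. By the Cauchy–Schwarz inequality,

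$$\mathbb E\Bigl|\sum_i\chi_iZ'_i\Bigr|\le\sum_i\sqrt{\mathbb E[N_i]}\le\sqrt{hQ}.$$

Given the algorithm's random choices and all revealed signs, the $\chi_i$ are fixed and the other signs are independent and uniform. So $\sum_i\chi_i(Z_i-Z_i')$ has second moment at most $hd$. Therefore

$$\mathbb E|\Phi|\le\sqrt{hQ}+\sqrt{hd}\le\sqrt{hQ}+h\sqrt d/144,$$

where we used $h\ge144^2$. Comparing with (9) gives $Q\ge hd/144^2=\Omega(\min\{n/\varepsilon^2,n^2\})$. Some choice of signs attains at least this average. □

Reading the whole graph takes $O(n^2)$ queries. Together with Theorem 4.6, this shows that the query complexity in the setting of Theorem 5.1 is $\Theta(\min\{n/\varepsilon^2,n^2\})$. For $n^{-1/2}\le\varepsilon\le\varepsilon_0$ and $\delta=1/3$, the running time of SIFTER is also optimal up to a constant factor.

## 6. CONCLUSION

We have shown that a nearly optimal suspicious block can be found in time independent of the number of edges, given degree and sampling access.

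—*Approximation*: the ratio rises from $1/2$ to $1-\varepsilon$ with probability $1-\delta$, and the fraud bound tightens accordingly (Theorems 4.6 and 4.7).

—*Scalability*: the expected time is $O(n\varepsilon^{-2}\log(1/\delta))$ for arbitrary weights.

—*Optimality*: at success probability $2/3$, the joint dependence on $n$ and $\varepsilon$ is tight for large $n$ and $n^{-1/2}\le\varepsilon\le\varepsilon_0$ (Theorem 5.1).

Unlike the guarantees of FRAUDAR, ours are probabilistic. We have not optimized the constants or run experiments. It remains open whether the factor $\log(1/\delta)$ is needed, and whether a deterministic algorithm can achieve time $O(|\mathcal E|+n/\varepsilon^2)$.

## APPENDIX

## A. PROOF OF LEMMA 4.4

A trial draws a given item $e\subseteq Y$ through its smallest-index member with probability $c_e/D(Y)$. So the number $Z$ of successes is binomial with $K$ trials and success probability $f(Y)/D(Y)$. Put

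$$\mu=\frac{K\alpha|Y|}{D(Y)}\ge\frac{8\ln(1/\beta)}{\gamma^2},\qquad\nu=\mathbb EZ=\frac{\mu\,g(Y)}\alpha,\qquad x=(1-\gamma)\mu.$$

CHECK accepts when $Z\ge x$. If $g(Y)\ge\alpha$, then $\nu\ge\mu$, and the Chernoff bound gives $\Pr[Z<x]\le\exp(-\gamma^2\nu/2)\le\beta$.

Now suppose $g(Y)\le(1-2\gamma)\alpha$. Let $Z'$ count the successes in $K-1$ trials. Writing $Z$ as a sum of indicators,

$$\Pr[Z\ge x]\le\frac{\mathbb E\bigl[Z\,\mathbf 1[Z\ge x]\bigr]}x=\frac\nu x\Pr[Z'\ge x-1].$$

We have $\mathbb EZ'\le(1-2\gamma)\mu$ and $\gamma\mu\ge2$, so $x-1\ge\mathbb EZ'+\gamma\mu/2$. By Bernstein's inequality,

$$\Pr[Z'\ge x-1]\le\exp\Bigl(-\frac{(\gamma\mu/2)^2}{2(\mathbb EZ'+\gamma\mu/6)}\Bigr)\le\exp(-\gamma^2\mu/8)\le\beta.$$

Finally, $\nu/x=g(Y)/((1-\gamma)\alpha)$. □
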